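\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\EE}{\mathbb E}

\title{Only the internode distance averages to an additive matrix,
and it needs complete gene trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
NJst and ASTRID estimate a species tree by averaging internode distances over
gene trees. Under the multi-species coalescent (MSC) model, this average
converges to a matrix that is additive on the species tree. Rhodes, Nute and
Warnow showed that random deletion of taxa destroys this property and can
mislead both methods. We ask whether another distance could take the place of
the internode distance, and allow every function of the unrooted gene tree
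topology. With complete data, we prove that the internode distance is the only
one whose expectation is always additive on the species tree, up to scale and
pendant edge weights. If there are $n\ge6$ taxa and every gene lacks at least
one, no distance has an informative additive limit, even if it is tailored to
the deletion model. If every gene lacks at least two taxa, every informative
distance supports a wrong quartet on some species tree. If every gene has at
most $(n-2)/5$ taxa, every informative distance misleads FastME, the
tree-building step of ASTRID. Under {\em i.i.d.} deletion, every informative
distance that depends only on tree shape misleads FastME for each large $n$, at
all but finitely many deletion rates.
\end{abstract}

\section{Introduction}

Incomplete lineage sorting makes gene trees differ from one another and from the
species tree. Among the fastest methods that account for it are NJst
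\cite{njst} and ASTRID \cite{astrid}. They turn each unrooted gene tree topology
into a matrix of internode distances, average these matrices, and give the
average to neighbor joining \cite{NJ} or to FastME \cite{DG,fastme}. They are
statistically consistent under the multi-species coalescent (MSC) model because
the expected matrix is additive on the species tree \cite{njst,kreidl,ustar}.

In practice many genes are unavailable for some of the species. Nute {\em et
al.} \cite{nute} studied this problem through random models of taxon deletion.
Rhodes, Nute and Warnow \cite{RNW} then gave a six-taxon species tree on which
{\em i.i.d.} deletion misleads both NJst and ASTRID.

That example concerns one way of turning a gene tree into a matrix, and there are
many others. One could normalize by the size of the gene tree, weight its edges
by the shapes of the adjacent subtrees, ignore small gene trees, or apply a
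correction computed from the deletion probabilities. We ask which of all these
choices give an additive limit, and which of them survive missing data.

The closest earlier results treat particular distances. Rhodes \cite{rhodes}
introduced a quartet metrization, and showed by example that averaging it over
gene trees fails even with complete data. He also noted that non-uniform deletion
can make the average internode distance non-additive. For {\em rooted} gene
trees, Allman, Degnan and Rhodes \cite{star} found a whole family of
metrizations that can be averaged. We know of no earlier result that covers all
distances, although Bryant \cite{bryant} proved a uniqueness theorem in a similar
spirit for the selection criterion of neighbor joining.

We show that for unrooted gene trees the internode distance is essentially the
only choice (Theorem~\ref{thm:unique}). On six or more taxa, an informative
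additive limit can be obtained exactly when complete gene trees occur with
positive probability (Theorem~\ref{thm:complete}). With more missing data, the
loss of additivity leads to wrong quartets and wrong trees, whatever informative
distance is used (Theorem~\ref{thm:mislead} and Corollary~\ref{cor:iid}).

\section{The uniqueness theorem}

Let $X$ be a set of $n\ge4$ taxa, with one individual sampled from each. A {\em
species tree} $\sigma$ is rooted and binary, with finite positive branch lengths
in coalescent units. A {\em gene tree} is an unrooted binary topology, and
$T|_Y$ is the restriction of $T$ to the taxa in $Y$. The internode distance
$\rho_T(x,y)$ is the number of internal nodes of $T$ between $x$ and $y$.

By a {\em matrix} we mean a real function $\delta$ on unordered pairs of distinct
taxa. It is {\em additive} on a tree if it gives the path lengths for some real
edge weights. Allowing negative weights only strengthens our negative results. A
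matrix is a {\em star} if $\delta(x,y)=u(x)+u(y)$ for some function $u$. Adding a
star changes only pendant edge weights, and does not affect the topology chosen
by neighbor joining or FastME. For distinct $a,b,c,d$, put
$$Q_{abcd}(\delta)=\delta(a,b)+\delta(c,d)-\delta(a,c)-\delta(b,d).$$
These functionals vanish on stars. Conversely, for any fixed $c,d$,
\begin{equation}\label{eq:star}
Q_{xycd}(\delta)=0\text{ for all distinct }x,y\notin\{c,d\}
\quad\Longrightarrow\quad \delta\text{ is a star}.
\end{equation}
Indeed, exchanging $x$ and $y$ shows that $\delta(x,c)-\delta(x,d)$ is a
constant $2t$. We may then take $u(c)=\delta(c,d)/2+t$, $u(d)=\delta(c,d)/2-t$
and $u(x)=\delta(x,c)-u(c)$.

A {\em statistic} $F$ assigns a matrix $F_T$ to each gene tree $T$ on $X$. We
assume nothing about $F$, not even invariance under relabeling. Its expectation
under the MSC on $\sigma$ is $\EE_\sigma F$.

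We use two standard properties of the MSC \cite{adr11}. The restriction of the
gene tree to a set of taxa follows the MSC on the restricted species tree. Also,
gene tree probabilities are polynomials in the quantities $e^{-t}$, where $t$
runs over the internal branch lengths. As in \cite{star,RNW}, we may therefore
pass to branch lengths $0$ and $\infty$.

A {\em rigid tree} is a rooted tree, not necessarily binary, whose internal edges
have infinite length. It is a limit of species trees having the topology of any
chosen binary resolution of it. Its gene tree is obtained by replacing each node
by an independent coalescent tree on the children of that node, and forgetting
the root. On four lineages, the coalescent gives probability $1/9$ to each rooted
balanced tree and $1/18$ to each rooted caterpillar. On four or five lineages,
its unrooted topology is uniform, by symmetry. A binary rigid tree produces its
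own topology with probability one.

\begin{thm}\label{thm:unique}
The matrix $\EE_\sigma F$ is additive on $\sigma$ for every species tree $\sigma$
on $X$ if and only if there is a constant $\kappa$ such that $F_T-\kappa\rho_T$
is a star for every gene tree $T$.
\end{thm}

\begin{proof}
Sufficiency follows from the known additivity of $\EE_\sigma\rho$ on $\sigma$
\cite[Theorem 4.2]{ustar}.

For necessity, continuity shows that the expectation of $F$ on a rigid tree is
additive on every resolution of that tree. In particular, if the rigid tree
leaves $a,b,c,d$ unresolved, then the three sums in the four-point condition for
these taxa have equal expectations. Binary rigid trees show that each $F_T$ is
additive on $T$. Let $\ell(T,e)$ be the resulting weight of an internal edge $e$.
We must prove that it depends on neither $T$ nor $e$.

Let $U_1,\dots,U_4$ be the rooted subtrees around an internal edge, and choose a
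taxon from each. The rigid tree $(U_1,U_2,U_3,U_4)$ produces three equally likely
gene trees. In each of them, the sum matching its topology is smaller than the
other two by twice the weight of the central edge. Since the expected sums are
equal, the three central weights are equal. Thus
\begin{equation}\label{eq:nni}
\text{a nearest neighbor interchange (NNI) at $e$ preserves the weight of $e$.}
\end{equation}

Now let $U_1,\dots,U_5$ be the subtrees around two adjacent internal edges, and
choose a taxon from each. Write $T(ij|lm)$ for the arrangement of these subtrees
that pairs $U_i$ with $U_j$ and $U_l$ with $U_m$. By \eqref{eq:nni}, the weight
of the edge that cuts off the pair $lm$ in this tree depends only on the other
pair. Call it $\lambda_{ij}$. For any distribution on the fifteen arrangements,
the expected weight of the split that cuts off $ij$ is
$$W_{ij}=\sum_{\{l,m\}}\Pr\big(T(ij|lm)\big)\,\lambda_{lm}.$$
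The three expected sums for the taxa chosen from $U_i,U_j,U_l,U_m$ are equal
exactly when
\begin{equation}\label{eq:W}
W_{ij}+W_{lm}=W_{il}+W_{jm}=W_{im}+W_{jl}.
\end{equation}

On the rigid tree $(U_1,\dots,U_5)$, all arrangements are equally likely, so
$$15(W_{12}+W_{34})=\lambda_{12}+\lambda_{34}+\sum_{i\le4}\lambda_{i5}.$$
Here \eqref{eq:W} holds for every four indices. By \eqref{eq:star}, there are
numbers $b_i$ with $\lambda_{ij}=b_i+b_j$.

On the rigid tree $((U_1,U_2,U_3,U_4),U_5)$ we have instead
\begin{align*}
18(W_{12}+W_{35})
&=(2\lambda_{34}+\lambda_{35}+\lambda_{45})
 +(\lambda_{12}+\lambda_{14}+\lambda_{24})\\
&=b_3+2(b_1+b_2+b_3)+5b_4+2b_5.
\end{align*}
The indices $1,2,3,5$ are unresolved, so \eqref{eq:W} gives $b_1=b_2=b_3$.
Permuting the subtrees shows that all $b_i$ are equal, and hence so are all
$\lambda_{ij}$.

Adjacent internal edges of $T$ therefore have equal weights, so all its internal
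edges have a common weight $\kappa_T$. Any two gene trees are connected by NNIs,
and so \eqref{eq:nni} shows that $\kappa_T$ is constant.
\end{proof}

Thus any distance that supports the usual consistency proof, by being additive in
expectation with positive internal weights, reproduces NJst and ASTRID on every
complete dataset.

\section{The impossibility theorems}

Following \cite{rhodes}, a {\em deletion model} is a probability distribution
$\pi$ on subsets of $X$. For each gene, independently, we draw $T$ from the MSC
and an independent set $Y$ from $\pi$, and observe $T|_Y$. We assume that each
pair of taxa is observed together with positive probability. In the model
$M_{iid}$, each taxon is present independently with probability $p$.

A {\em distance} $D$ assigns a real number $D_S(x,y)$ to every gene tree $S$ on a
subset of $X$ and every pair of its leaves. It may depend on the labels, on $n$
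and on $\pi$. Average $D(x,y)$ over the genes that contain both $x$ and $y$. By
the strong law of large numbers, the resulting matrix converges almost surely to
$\EE_\sigma F$, where
\begin{equation}\label{eq:F}
F_T(x,y)=\sum_{Y\ni x,y}\pi(Y\mid x,y\in Y)\,D_{T|_Y}(x,y).
\end{equation}

Call a statistic {\em trivial} if all its values are stars. Equivalently, its
expectation is a star for every species tree. Call $D$ {\em informative} if the
statistic \eqref{eq:F} is not trivial. This is a minimal requirement, since
otherwise the limit leaves every quartet tied on every species tree.

A statistic has {\em order at most $k$} if it is a sum of statistics, each
depending only on the restriction of $T$ to some set of at most $k$ taxa. This
holds for \eqref{eq:F} when no gene has more than $k$ taxa.

We detect order through alternating sums, an idea familiar from the decompositions
of Hoeffding \cite{hoeffding} and Efron and Stein \cite{ES}. For $Y\subseteq X$,
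let $Y^\pm$ consist of two copies $z^+,z^-$ of each $z\in Y$. A {\em
$Y$-doubling} is an unrooted binary tree $\Sigma$ on $Y^\pm\cup(X\setminus Y)$.
For $J\subseteq Y$, obtain a gene tree $\Sigma_J$ on $X$ by keeping the copy
$z^-$ for $z\in J$ and the copy $z^+$ for $z\in Y\setminus J$. For a function
$\phi$ on gene trees, define the {\em $|Y|$-fold difference}
$$\Delta\phi(\Sigma)=\sum_{J\subseteq Y}(-1)^{|J|}\phi(\Sigma_J).$$
If $\phi$ does not depend on the position of some taxon in $Y$, the terms cancel
in pairs. Hence all $(k+1)$-fold differences of a statistic of order at most $k$
vanish.

\begin{thm}\label{thm:complete}
Let $n\ge6$ and let $\pi$ be any deletion model. There is an informative distance
whose limit is additive on $\sigma$ for every species tree $\sigma$ if and only
if $\pi(X)>0$.
\end{thm}

\begin{proof}
If $\pi(X)>0$, take $D_T(x,y)=\rho_T(x,y)/\pi(X\mid x,y\in Y)$ on complete gene
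trees and $D=0$ on the others. Then $F=\rho$.

Suppose that $\pi(X)=0$ and that the limit is always additive. Then $F$ has order
at most $n-1$, and $F-\kappa\rho$ is trivial by Theorem~\ref{thm:unique}. So
$\kappa\,Q_{abcd}(\Delta\rho(\Sigma))=0$ for every $X$-doubling $\Sigma$. It
suffices to make the second factor nonzero, for then $\kappa=0$ and $F$ is
trivial.

For a branch $i$ at an internal node $v$ of $\Sigma$, let
$m_z(i)=\mathbf 1[z^+\in i]-\mathbf 1[z^-\in i]$. The node $v$ is counted by
$\rho_{\Sigma_J}(x,y)$ when the kept copies of $x$ and $y$ lie in different
branches and the third branch contains a kept leaf. Thus
$$\rho_{\Sigma_J}(x,y)=\sum_v\sum_{(i,j,l)}\mathbf 1[x\in i]\,\mathbf 1[y\in j]
\Big(1-\prod_{z\ne x,y}\mathbf 1[z\notin l]\Big),$$
where $(i,j,l)$ runs over the orderings of the branches at $v$. The alternating
sum factors over the taxa, giving
\begin{equation}\label{eq:top}
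\Delta\rho(\Sigma)(x,y)=(-1)^{n-1}\sum_v\sum_{(i,j,l)}
m_x(i)\,m_y(j)\prod_{z\ne x,y}m_z(l).
\end{equation}

Choose six taxa $a,b,c,d,s,t$. Let $\Sigma$ have a node $o$ with the following
branches. The first contains all the copies $z^+$, and its top node $o'$ has
$s^+$ as a child. The second contains $a^-,b^-,s^-$. The third contains the
remaining copies $z^-$.

Let $x,y\in\{a,b,c,d\}$. A nonzero term of \eqref{eq:top} needs
$m_s(l)m_t(l)\ne0$. Then $v$ lies on both the path from $s^+$ to $s^-$ and the
path from $t^+$ to $t^-$, so $v$ is $o$ or $o'$. At $o'$, the branch $l$ must
point toward $o$. One of $i,j$ is then the single leaf $s^+$, and the term
vanishes. At $o$, the branch $l$ must be the first one, and the product over $z$
equals $1$. What remains is $m_x(2)m_y(3)+m_x(3)m_y(2)$. This is $1$ if exactly
one of $x,y$ lies in $\{a,b\}$, and $0$ otherwise. Hence
$Q_{abcd}(\Delta\rho(\Sigma))=\pm2$.
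\end{proof}

A matrix that is not additive might still lead to the right tree, so we now turn
to actual errors. FastME seeks a tree $T$ with small {\em balanced length}
\cite{pauplin,DG}
$$L(T,\delta)=\sum_{\{x,y\}}2^{-\rho_T(x,y)}\delta(x,y).$$
We use only the fact that its search, by NNIs or by subtree pruning and
regrafting, stops at a tree that no NNI can shorten. Our conclusions therefore
apply to exact minimization as well.

\begin{thm}\label{thm:mislead}
Suppose that under $\pi$ no gene has more than $k$ taxa, and let $D$ be any
informative distance.
\begin{enumerate}
\item[(a)] If $k\le n-2$, there is a species tree $\sigma$ displaying a quartet
$ab|cd$ for which the limit $\delta=\EE_\sigma F$ satisfies
$$\delta(a,c)+\delta(b,d)<\delta(a,b)+\delta(c,d).$$
\item[(b)] If $n\ge5k+2$, there is a species tree $\sigma$ whose topology has an
NNI neighbor of strictly smaller balanced length for $\EE_\sigma F$.
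\end{enumerate}
\end{thm}

The inequalities are strict, so almost surely they hold for the average matrix
once there are enough genes. In case (b), FastME then never returns the species
tree, and we say that it is {\em misled}.

The proof has two steps. We first show that avoiding these errors imposes linear
equations on $F$, and then that statistics of low order satisfy the equations
only trivially.

A {\em test} is a rigid tree $\tau$ on $X$ together with taxa $a,b,c,d$ lying
under four different children of the root. (A leaf lies under itself.) A
statistic $F$ {\em passes} the test if $Q_{abcd}(\EE_\tau F)=0$. The test is {\em
padded} if the root has at least six children and every internal node ancestral
to one of $a,b,c,d$ has at least three.

\begin{lem}\label{lem:tests}
Let $F$ be any statistic. If there is no species tree as in
Theorem~\ref{thm:mislead}(a), then $F$ passes every test. If there is none as in
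Theorem~\ref{thm:mislead}(b), then $F$ passes every padded test.
\end{lem}

\begin{proof}
Fix a test and put $\delta=\EE_\tau F$. Each of the three quartets on $a,b,c,d$
is displayed by some resolution of $\tau$. Under the first hypothesis, continuity
shows that each of the three sums is at most the other two. So they are equal.

Under the second hypothesis, no NNI shortens any resolution of $\tau$, again by
continuity. Let $A_1,A_2,A_3$ be the subtrees at the children of the root that
contain $a,b,c$. Let $A_4$ consist of the root and the subtrees at its remaining
children, of which there are at least three. Choose any binary resolutions $B_i$
of the $A_i$. The three ways of pairing the $B_i$ give resolutions of $\tau$ that
are NNI neighbors of one another, and so have equal balanced lengths.

For a rooted binary tree $B$, let $\mu_B$ give each leaf the weight
$2^{-\mathrm{depth}}$. The definition of $L$ gives the formula of \cite{DG} for
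the difference between the lengths of $B_1B_2|B_3B_4$ and $B_1B_3|B_2B_4$. Thus
$$\frac14\sum_{w,x,y,z}\mu_{B_1}(w)\mu_{B_2}(x)\mu_{B_3}(y)\mu_{B_4}(z)\,
Q_{wxyz}(\delta)=0.$$
By multilinearity, it suffices to show that the point mass at $a$ is a linear
combination of the possible $\mu_{B_1}$, and likewise for $b,c,d$.

Consider an internal node of $A_1$ ancestral to $a$. Let $\mu$ be the weight
vector of any resolution of its child subtree containing $a$. Divide the other
children into two nonempty groups, and resolve these groups to obtain weight
vectors $\nu,\nu'$. The three ways to join the three parts give
$$\mu_1=\frac{2\mu+\nu+\nu'}4,\qquad \mu_2=\frac{\mu+2\nu+\nu'}4,\qquad
\mu_3=\frac{\mu+\nu+2\nu'}4,$$
and $\mu=3\mu_1-\mu_2-\mu_3$. Induction upward from $a$ proves the claim. The
same argument applies in $A_2,A_3,A_4$.
\end{proof}

\begin{prop}\label{prop:main}
Let $F$ have order at most $k$, where $k\ge1$. Suppose that either $k\le n-2$ and
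$F$ passes every test, or $n\ge5k+2$ and $F$ passes every padded test. Then $F$
is trivial.
\end{prop}

\begin{proof}
We show by downward induction on $j$ that every $j$-fold difference of $F$ is a
star. This is true for $j=k+1$, and the case $j=0$ is the proposition.

Assume it for $j+1$, where $0\le j\le k$. Fix $Y$ with $|Y|=j$ and two taxa
$c,d\notin Y$. Fix also distinct $x,y\notin\{c,d\}$, and for each $Y$-doubling
$\Sigma$ put
$$K(\Sigma)=Q_{xycd}(\Delta F(\Sigma)).$$
By \eqref{eq:star}, it is enough to prove that $K=0$.

\medskip\noindent{\em Step 1: $K(\Sigma)$ depends only on $\Sigma|_{Y^\pm}$.}
Suppose that $\Sigma$ and $\Sigma'$ agree on $Y^\pm$. Rename each $w\notin Y$ as
$w^+$ in $\Sigma$ and as $w^-$ in $\Sigma'$. Two trees that agree on their common
leaves have a common binary extension. Within such an extension, replace $w^+$ by
$w^-$, one taxon at a time. Each replacement changes $K$ by the value of
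$Q_{xycd}$ on a $(j+1)$-fold difference, up to sign. This is zero by the
induction hypothesis. We may therefore regard $K$ as a function of trees on
$Y^\pm$.

\medskip\noindent{\em Step 2: if $\tau$ is a rigid tree on $Y^\pm$, and no child
of its root has both a copy of $x$ and a copy of $y$ under it, then $\EE_\tau
K=0$.}
(When $j=0$, take $\tau$ to be a bare root.) Attach every taxon outside $Y$ as a
leaf child of the root. This does not change the distribution of the gene tree on
$Y^\pm$. For every choice $J$ of copies, the restricted rigid tree has $x,y,c,d$
under four different children of the root, and so is a test. Now $\EE_\tau K$ is
the alternating sum of the values of these tests. This proves the claim under the
first hypothesis.

Under the second hypothesis we distribute the outside taxa differently. Attach
those of $x,y,c,d$ that lie outside $Y$ to the root. Attach two further outside
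taxa as leaf children of each internal node, including the root, and attach any
remaining taxa to the root. For $j\ge1$ there are at most $2j-1$ internal nodes,
so this requires at most $4j+2\le n-j$ taxa. For $j=0$ it requires six. The
distribution on $Y^\pm$ is again unchanged, and every choice of $J$ now gives a
padded test.

\medskip
If $x$ or $y$ lies outside $Y$, Step 2 applies to every binary rigid tree, and so
$K=0$. Assume from now on that $x,y\in Y$.

Let $V$ be the leaf set of a $Y$-doubling with $x^\pm,y^\pm$ removed. It contains
$c$ and $d$. Fix an unrooted binary tree $R$ on $V$. A tree obtained by adding
$x$ and $y$ to $R$ is a $(Y\setminus\{x,y\})$-doubling, and we let $H$ be the
function $Q_{xycd}(\Delta F)$ on these trees. Whenever $\Sigma|_V=R$,
\begin{equation}\label{eq:KH}
K(\Sigma)=H(\Sigma^{++})-H(\Sigma^{+-})-H(\Sigma^{-+})+H(\Sigma^{--}),
\end{equation}
where the signs show which copies of $x$ and $y$ are kept. We apply Step 2 to the
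restrictions to $Y^\pm$ of three kinds of rigid trees on $V\cup\{x^\pm,y^\pm\}$.
In each case the gene tree on $V$ is $R$ with probability one.

\medskip\noindent{\em Step 3: $H$ depends only on the edges of $R$ to which $x$
and $y$ attach.}
These edges determine the tree unless they coincide. So let $e$ be an edge,
dividing $R$ into rooted subtrees $U_1,U_2$. There are three ways to attach both
leaves to $e$. Let $h_1,h_2,h_3$ be the values of $H$ when $x$ is nearer to
$U_1$, when $y$ is nearer to $U_1$, and when $x,y$ form a cherry. Use the rigid
tree
$$((U_1,x^+),(U_2,y^+),x^-,y^-),$$
which is modeled on the example of \cite{RNW}. The first three trees in
\eqref{eq:KH} have value $h_1$, and the fourth is uniform on the three
possibilities. Hence $h_1=(h_1+h_2+h_3)/3$. Exchanging $U_1$ and $U_2$ gives the
same value for $h_2$, so $h_1=h_2=h_3$.

We may now write $H(e,f)$ when $x$ attaches to $e$ and $y$ to $f$. By
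\eqref{eq:KH}, it remains to prove that
\begin{equation}\label{eq:goal}
H(e,f)-H(e,f')-H(e',f)+H(e',f')=0
\end{equation}
for all edges $e,e',f,f'$ of $R$. By telescoping along paths of edges, we may
assume that $e,e'$ meet at an internal node $v$ and that $f,f'$ meet at an
internal node $w$.

\medskip\noindent{\em Step 4: the case $v\ne w$.}
Attach $x^+,x^-$ to $e,e'$ close to $v$, and $y^+,y^-$ to $f,f'$ close to $w$.
Some point of the path from $v$ to $w$ separates the copies of $x$ from those of
$y$. Rooting there gives a binary rigid tree to which Step 2 applies, and the
result is \eqref{eq:goal}.

\medskip\noindent{\em Step 5: the case $v=w$.}
Let $e_1,e_2,e_3$ be the edges at $v$, leading to rooted subtrees $U_1,U_2,U_3$.
Put $h_{il}=H(e_i,e_l)$, with row means $h_{i\cdot}$, column means $h_{\cdot l}$
and overall mean $\bar h$. For $\{i,l,m\}=\{1,2,3\}$, use the rigid tree
$$((U_i,x^+),(U_l,y^+),U_m,x^-,y^-).$$
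The first three values of $H$ in \eqref{eq:KH} have expectations $h_{il}$,
$h_{i\cdot}$ and $h_{\cdot l}$. The fourth tree is uniform on the fifteen
arrangements of $U_1,U_2,U_3,x,y$, so its expected value is
$$s=\frac1{15}\Big(3\sum_i h_{ii}+\sum_{i\ne l}h_{il}\Big).$$
By Step 2, the array $g_{il}=h_{il}-h_{i\cdot}-h_{\cdot l}+s$ vanishes off the
diagonal. Its row sums are $3(s-\bar h)$, so $g_{ii}=3(s-\bar h)$.

Now average $g$ with the weights that define $s$. These weights have uniform
marginals, so the definition of $g$ gives the average $2(s-\bar h)$. The entries
just found give $\frac95(s-\bar h)$. Hence $s=\bar h$ and $g=0$. Thus $h_{il}$ is
a function of $i$ plus a function of $l$, which proves \eqref{eq:goal} and
completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mislead}]
The statistic \eqref{eq:F} has order at most $k$. If either conclusion failed,
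Lemma~\ref{lem:tests} and Proposition~\ref{prop:main} would make it trivial.
\end{proof}

Five taxa are a real exception. Suppose that each gene lacks exactly one of five
taxa, chosen uniformly, and take $D=\rho$. Pairs at internode distance $1,2,3$ in
$T$ have $3F_T=3,5,6$, respectively. So $3F_T-\frac32\rho_T$ is the star with
$u=5/4$ at the middle leaf and $u=3/4$ elsewhere. Hence the hypothesis $n\ge6$ in
Theorem~\ref{thm:complete} is needed, and Theorem~\ref{thm:mislead}(a) does not
extend to $k=n-1$ for all $n$.

Under $M_{iid}$ complete gene trees do occur, although only with probability
$p^n$, so a distance that knows $n$ can discard all the others. The situation is
different if the distance is computed from the observed gene tree alone. A {\em
shape distance} is one defined on trees of all sizes, whose value depends only on
the isomorphism type of the tree with its unordered pair of marked leaves.
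Examples include every function of the internode distance and the size of the
gene tree, and the quartet metrization of \cite{rhodes}.

\begin{cor}\label{cor:iid}
Let $D$ be a shape distance that is informative under $M_{iid}$ for at least one
number of taxa and one value of $p$. For every sufficiently large $n$, and all
but at most $n-2$ values of $p\in(0,1]$, there is a species tree on $n$ taxa on
which FastME applied to the average of $D$ is misled.
\end{cor}

\begin{proof}
Here \eqref{eq:F} becomes
\begin{equation}\label{eq:levels}
F=\sum_{k=2}^n p^{k-2}(1-p)^{n-k}F^{(k)},\qquad
F^{(k)}_T(x,y)=\sum_{\substack{Y\ni x,y\\|Y|=k}}D_{T|_Y}(x,y).
\end{equation}
By hypothesis, $Q_{abcd}(F^{(k)}_T)\ne0$ for some $k$, some tree $T$ and four of
its leaves. Attach a rooted caterpillar with $m$ new leaves to a fixed edge of
$T$. Any $i$ of the new leaves induce the same rooted shape. The value of
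$Q_{abcd}(F^{(k)})$ on the enlarged tree is therefore
$\sum_{i=0}^{k-2}\gamma_i\binom mi$, for constants $\gamma_i$ with
$\gamma_0\ne0$. This polynomial has finitely many zeros, so $F^{(k)}$ is
nontrivial for all large $n$.

Fix such an $n$ with $n\ge5k+2$. By Proposition~\ref{prop:main}, $F^{(k)}$ fails
some padded test. The coefficients in \eqref{eq:levels} are linearly independent
polynomials in $p$. So the value of that test on $F$ is a nonzero polynomial of
degree at most $n-2$. Away from its zeros, Lemma~\ref{lem:tests} supplies the
species tree.
\end{proof}

Exceptional values can occur, as $p=1$ does for the internode distance. For
neighbor joining we have a weaker statement, which needs only small trees and the
example of \cite{RNW}.

\begin{ex}\label{ex:nj}
No shape distance makes neighbor joining consistent under $M_{iid}$ for all $n$
and $p$. Such a distance is constant on two-leaf trees and on three-leaf trees.
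On four-leaf trees it takes a value $\alpha$ on cherries and a value $\beta$ on
other pairs. For $n=4$, the average ignores the gene tree topologies if
$\alpha=\beta$, and its limit gives the true quartet the strictly largest sum if
$\alpha>\beta$. So consistency requires $\alpha<\beta$.

For $n=6$, equation \eqref{eq:levels} shows that, as $p\to0$, the limit is a
constant matrix plus $p^2(\beta-\alpha)(N+O(p))$. Here $N(x,y)$ is the expected
number of induced quartets that contain $x$ and $y$ and do not have them as a
cherry. On the rigid tree $(a,(b,e),c,(d,f))$,
$$N(b,e)=0,\qquad N(a,c)=\frac83,\qquad N(a,b)=\frac{13}3,\qquad
N(b,d)=\frac{17}3,$$
and the other entries follow by symmetry. This matrix is additive on the tree
with cherries $ac$, $be$, $df$, with internal weights $1/6$, $17/6$, $17/6$.
Neighbor joining returns that tree for every matrix whose entries differ from
these by less than half the smallest internal weight \cite{atteson}. It is
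therefore misled, for small $p$, on species trees $((a,(b,e)),(c,(d,f)))$ close
to the rigid tree.
\end{ex}

\section{Conclusions}

The failure found in \cite{RNW} does not come from a poor choice of distance.
With complete data, the internode distance is essentially the only one whose
average is always additive on the species tree. Without complete gene trees, on
six or more taxa, no informative distance has this property. When genes are
sparse, every informative distance misleads FastME on some species tree, even if
the deletion model is known.

Small gene trees nevertheless determine the species tree, provided every set of
four taxa is sometimes observed \cite[Theorem 3]{rhodes}. Methods that avoid
averaging into a single matrix, such as ASTRAL \cite{astral}, Quartet Distance
Consensus \cite{rhodes} and Asteroid \cite{asteroid}, are outside the scope of
our theorems. So are distances that use gene tree roots or branch lengths. Our
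results are worst-case statements, and do not measure how often errors arise in
practice.

Two questions remain open. We do not know whether Theorem~\ref{thm:mislead}(a)
holds for $k=n-1$ when $n\ge6$. We also have not proved the analogue of
Theorem~\ref{thm:mislead}(b) for neighbor joining, since Example~\ref{ex:nj} does
not address distances designed only for large numbers of taxa.

\end{document}
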